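\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\Mbar}{\bar{M}}
\newcommand{\Gh}{\hat{\Gamma}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sF}{\mathsf{F}}

\begin{document}

\title{Learning the Influence Graph from Short Windows when Resets to the Past Occur at a Constant Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the past influence model (PIM) of Senthil and Chatterjee, a network of $n$ agents reacts to its current state with probability $p$, and to its state $d$ steps earlier with probability $1-p$. Their guarantee for learning the influence graph takes $O(d^2+d\log n)$ samples and requires $1-p$ to vanish as the sample grows. They leave constant reset probabilities open. We show that, for every known $p>0$ and every unknown $d$, the empirical covariances at lags $0$, $1$ and $2$ determine the graph after $O(d+\log n)$ steps. No mixing condition is needed. For a stationary process satisfying a contraction condition, $O(\log n)$ steps suffice. This order is optimal, and it holds even when $d$ exceeds the length of the record. We also give a polynomial-time algorithm with the same guarantees, which buffers a number of samples independent of $d$ and $n$.
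\end{abstract}

\begin{IEEEkeywords}
Graph learning, random resets, unknown delay.
\end{IEEEkeywords}

\section{Introduction}
The influence graph of a networked process records which agents respond directly to which others. In social, neural and financial systems it usually has to be inferred from one trajectory. This is harder when old events resurface at unobserved times, because the next state is then not always a response to the present one.

Senthil and Chatterjee \cite{sc} introduced the past influence model (PIM) to describe this effect. At each step a hidden coin decides whether the network responds to its current state (probability $p$) or to its state $d$ steps earlier (probability $q=1-p$). Their algorithm, PIMRecGreedy, uses only consecutive samples and so avoids histories of length $d$. Their main theorem recovers a graph on $n$ nodes from $T=O(d^2+d\log n)$ samples. It assumes a spectral mixing condition, a non-degeneracy condition, and a reset probability $q$ that decays as a power of $T$. The analysis of constant $q$ is posed there as future work.

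When $q$ is constant, the resets can no longer be treated as a small contamination. They create spurious dependence between consecutive samples, and this dependence does not fade as $d$ grows (Example~\ref{ex}). We show that one more lag is enough to remove it. The influence matrix solves a quadratic equation in the covariances at lags $0,1,2$, and $d$ does not appear in this equation. Our main technical result is that the equation determines the matrix stably, uniformly in $n$ and $d$. This gives recovery for every $q<1$ from $O(d+\log n)$ samples. In the stationary contractive case $O(\log n)$ samples suffice, even if none of the states to which the process resets is observed.

PIMRecGreedy descends from the greedy method of Ray, Sanghavi and Shakkottai \cite{ray} and its extension to processes with memory by Bagewadi and Chatterjee \cite{bc}. Guarantees with logarithmic or polylogarithmic dependence on $n$ are also known for Bernoulli and generalized linear autoregressions \cite{kbs,hall,pandit}, vector autoregressions \cite{basu,han} and, recently, Hawkes networks \cite{ms,link}. Applied to the PIM, the autoregressive methods would regress on a history that reaches lag $d$. They therefore need a bound on $d$, access to samples $d$ steps apart, and $T>d$. Fits of too low an order are studied in \cite{yuksel}, but in the PIM the fit of order one is biased. Geiger et al.\ \cite{geiger} use a different quadratic matrix equation for autoregressions with hidden components. It identifies a generic model up to finitely many possibilities, provided the observed variables do not influence the hidden ones. We know of no earlier guarantee for the PIM from windows of bounded length at an arbitrary constant reset rate.

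Several ingredients have precedents. Eliminating a delay through the time symmetry of a covariance is classical for delay differential equations \cite{km,kp}, and our equation is a discrete matrix version of that device. It is a T-Riccati equation, a class studied in numerical linear algebra \cite{bp,bimp}. Our linear programs follow Han, Lu and Liu \cite{han} in imposing Yule--Walker equations entrywise. What is new here is the dimension-free stability theorem and a linear program that handles distant resets without knowing their depth.

Section~\ref{sec:model} describes the model and its covariances, and Section~\ref{sec:ps} states the learning problem. Section~\ref{sec:alg} gives the algorithm and the theorems, and Section~\ref{sec:disc} discusses their hypotheses. The proofs are in the Appendix.

\section{The Social Network Model}\label{sec:model}
\subsection{Modeling}
We use the model of \cite{sc}. Let $G=(V,E)$ be a directed graph with $n=|V|\ge2$, and let $\mathcal N_v=\{u\ne v:(u,v)\in E\}$. Node $v$ has a hidden opinion $X_v(t)\in[0,1]$. It emits
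\[
M_v(t)\sim 1+\min\{\mathrm{Poisson}(\mu_v(X_v(t))),\Mbar\}
\]
independent $\mathrm{Ber}(X_v(t))$ bits, where $\mu_v\ge 0$ is $L$-Lipschitz. We write $N_v(t)$ for the number of ones and $Y_v(t)=N_v(t)/M_v(t)$. For $t\ge0$,
\begin{equation}\label{eq:model}
X_v(t+1)=(1-\alpha_v)\big[(1-\beta)Z_v(t)+\beta l_v\big]+\sum_u A_{vu}\big[C(t)Y_u(t)+(1-C(t))Y_u(t-d)\big].
\end{equation}
Here $d\ge1$, $C(t)\sim\mathrm{Ber}(p)$, $\beta\in(0,1)$ and $l_v\in[0,1]$. The fluctuation $Z_v(t)\in[0,1]$ has a fixed law with mean $\bar z_v\in(0,1)$. The influence matrix has entries $A_{vu}=\alpha_va_{uv}\ge0$, which are positive exactly on the edges $(u,v)$. Its row $v$ sums to $\alpha_v<1$. Coins, fluctuations and emissions use independent randomness.

The initial history $Y(-d),\dots,Y(0)\in[0,1]^n$ is arbitrary. We also allow the convention of \cite{sc}, in which no reset occurs in the first $d$ steps. We call the process \emph{stationary} if it obeys \eqref{eq:model} for all $t\in\mathbb Z$ and its law is shift invariant.

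\subsection{Second-Order Structure}
Put $c_v=(1-\beta)\bar z_v+\beta l_v$. Fix $\ab,w,\sigma\in(0,1)$ such that
\[
\alpha_v\le\ab,\qquad A_{vu}\ge w\ \ (u\in\mathcal N_v),\qquad
\frac{(1-\alpha_v)c_v(1-c_v)}{\Mbar+1}\ge\sigma^2
\]
for all $v$. Every in-degree $|\mathcal N_v|$ is then at most $1/w$. Set
\[
g=1-\ab,\qquad \lambda=q-p,\qquad \Lambda=\frac{2}{p\,w\,\sigma g},\qquad r=(1+L)\ab .
\]
For a matrix $H$, let $|H|$ be its largest absolute entry. Call a matrix $B$ \emph{admissible} if it is nonnegative and its row sums are at most $\ab$. In that case $|BH|$ and $|HB^\top|$ are at most $\ab|H|$. The standard basis vectors are denoted by $e_v$.

Let $\bar Y$ be the sample mean. Put $\tilde Y(t)=Y(t)-\bar Y$ for $0\le t<T$, and $\tilde Y(t)=0$ otherwise. The empirical covariances are
\[
\Gh_h=\frac1T\sum_{t\in\mathbb Z}\tilde Y(t+h)\tilde Y(t)^\top,\qquad \Gh_{-h}=\Gh_h^\top .
\]

\subsection{Eliminating the Reset Depth}
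The covariances $\Gamma_h$ of a stationary PIM satisfy the Yule--Walker equations $\Gamma_h=A(p\Gamma_{h-1}+q\Gamma_{h-1-d})$ for $h\ge1$. Each of these involves a long lag when $d$ is large. However, the long lags cancel between the equations for $h=1$, $h=2$ and $h=d$ (Lemma~\ref{lem:id}). What remains is $R_\Gamma(A)=0$, where
\begin{equation}\label{eq:R}
R_\Gamma(B)=\Gamma_1-pB\Gamma_0-p\Gamma_2B^\top-\lambda B\Gamma_1B^\top .
\end{equation}
Even for one node this equation can have two roots, so we add a second condition. An admissible $B$ \emph{passes the test at level $\eta$} for a sequence $\Gamma$ if
\begin{equation}\label{eq:test}
|R_\Gamma(B)|\le\eta\quad\text{and}\quad |\Gamma_0-B\Gamma_0B^\top-D|\le\eta\ \text{ for some diagonal }D\succeq0 .
\end{equation}
For $\Gamma=\Gh$, the test uses only statistics of three consecutive samples.

\section{The Learning Problem}\label{sec:ps}
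The learner observes $Y(0),\dots,Y(T-1)$ and must output every $\mathcal N_v$ with probability at least $1-\gamma$, where $\gamma\in(0,1/2)$. It is given the bounds $\ab,w,\sigma$ and the value of $p$, for which an approximation suffices. It is given neither the reset times nor $d$, nor any bound on $d$.

\section{Algorithm to Recover the Influence Graph}\label{sec:alg}
We will show that every matrix passing the test is close to $A$. Since the test is not convex, the algorithm produces a short list of candidates by linear programming and uses the test to select one.

For an accuracy $\epsilon\in(0,1/4)$, let
\[
m=\lceil g^{-1}\log(1/\epsilon)\rceil,\qquad \rho=16\epsilon/g^2 .
\]
For $1\le j<m$, program $\mathrm P_j(v)$ estimates row $v$ of $A$ under the hypothesis $d=j$. It returns any $x\ge0$ with $\|x\|_1\le\ab$ and
\begin{equation}\label{eq:Pj}
\big\|e_v^\top(\Gh_1+\Gh_{j+1})-x^\top(\Gh_0+p\Gh_j+q\Gh_{-j})\big\|_\infty\le\rho .
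\end{equation}
A single further program, $\mathrm P_m(v)$, covers all $d\ge m$. Its unknowns $x_1,\dots,x_m\ge0$ stand for row $v$ of $A,\dots,A^m$. With $x_0=e_v$, it requires $\|x_k\|_1\le\ab^k$ and
\begin{equation}\label{eq:Pm}
\Big\|x_{k-1}^\top\Gh_1-p\,x_k^\top\Gh_0-q^2\sum_{h=1}^{m-k}p^{h-1}x_{k+h}^\top\Gh_{-h}\Big\|_\infty\le\rho
\end{equation}
for $1\le k\le m$. It returns $x_1$.

We say that the sample is \emph{sufficient for accuracy $\epsilon$} if one of the following holds, where $C_0$ is a large absolute constant.
\begin{itemize}
\item[(A)] The initial history is arbitrary, and $\displaystyle T\ge\frac{C_0}{g^2\epsilon^2}\Big(d+\log\frac{n}{g\epsilon\gamma}\Big)$.
\item[(B)] The process is stationary, $r<1$, and $\displaystyle T\ge\frac{C_0}{(1-r)^2\epsilon^2}\log\frac{n}{g\epsilon\gamma}$.
\end{itemize}
The condition $r<1$ is automatic when the $\mu_v$ are constant. This includes binary observations ($\Mbar=0$), for which the $\mu_v$ play no role.

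\begin{Theorem}\label{thm:main}
There is an absolute constant $C_1$ with the following property. Let $p\in(0,1]$ and $d\ge1$, and put $\eta=\exp(-\Lambda^{C_1})$ and $\epsilon=\eta^4$. If the sample is sufficient for accuracy $\epsilon$, then with probability at least $1-\gamma$ both of the following hold.
\begin{enumerate}
\item The matrix $A$ passes the test at level $\eta$ for $\Gh$, and every admissible $B$ that passes satisfies $|B-A|\le w/4$. In particular, $\Gh_0,\Gh_1,\Gh_2$ determine every $\mathcal N_v$.
\item Algorithm~\ref{alg} returns every $\mathcal N_v$. It uses only lags up to $m=\Lambda^{O(1)}$ and runs in time polynomial in $n$, $T$ and $\Lambda$.
\end{enumerate}
\end{Theorem}

For fixed model parameters, the sample size is $O(d+\log(n/\gamma))$ under (A) and $O(\log(n/\gamma))$ under (B).

\begin{algorithm}
\caption{ProposeAndTest}\label{alg}
\begin{algorithmic}[1]
\State Compute $\Gh_0,\dots,\Gh_m$.
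\For{$j=1,\dots,m$}
 \If{$\mathrm P_j(v)$ is feasible for every $v$}
  \State Let row $v$ of $B$ be the output of $\mathrm P_j(v)$, for every $v$.
  \State Set to zero the off-diagonal entries of $B$ that are below $w/2$.
  \If{$B$ passes the test at level $\eta$ for $\Gh$}
   \State \Return $\hat{\mathcal N}_v=\{u\ne v:B_{vu}>0\}$ for all $v$.
  \EndIf
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The constant in Theorem~\ref{thm:main} is exponential in a power of $\Lambda$. The constant in \cite{sc} is also exponential, in the inverse of its entropy gap. When the resets are known to be distant, or are rare, the test can be skipped and the constant becomes polynomial.

\begin{Theorem}\label{thm:poly}
In each of the following cases, thresholding the estimated rows at $w/2$ recovers every $\mathcal N_v$ with probability at least $1-\gamma$.
\begin{enumerate}
\item The learner knows $j=\min(d,m)$ and solves the programs $\mathrm P_j(v)$. The sample is sufficient for accuracy $\epsilon=c\,p\,g^3\sigma^2w^2$, where $c>0$ is a small absolute constant.
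\item The reset probability satisfies $q\le\epsilon:=\sigma^2w^2/400$, and $T\ge C_0(g\epsilon)^{-2}\log\frac{n}{g\epsilon\gamma}$. The estimate of row $v$ is any $x$ with $\|x\|_1\le1$ and $\|e_v^\top\Gh_1-x^\top\Gh_0\|_\infty\le3\epsilon$.
\end{enumerate}
\end{Theorem}

The second case covers the vanishing reset probabilities of \cite{sc}. Like PIMRecGreedy, its estimator uses only consecutive pairs and does not need $p$ or $d$. Its sample size does not depend on $d$, and it needs neither stationarity nor mixing.

\section{Discussion of the Guarantees}\label{sec:disc}
\emph{The order $\log n$ is necessary.} There are $(n-1)^n$ graphs in which each node has exactly one neighbor, and at most $(\Mbar+2)^{2nT}$ records of the counts $(N_v(t),M_v(t))$. If a learner succeeds with probability $1/2$ on each graph, the second number is at least half the first. Hence $T=\Omega(\log n)$ for fixed $\Mbar$.

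\emph{The condition $p>0$ is necessary.} Take $p=0$, $\Mbar=0$ and $c_v=1/2$, and let $G$ be any directed cycle through all nodes. In the stationary process, any $d+1$ consecutive samples are independent and uniform on $\{0,1\}^n$. The law of such a window carries no information about $G$.

\emph{The weight bound follows from the hypothesis of \cite{sc}.} Changing $y_u$ in the state to which the network responds changes $X_v(t+1)$ by at most $A_{vu}$. It therefore changes the law of $Y_v(t+1)$ by at most $(L+\Mbar+1)A_{vu}$ in total variation. Assumption~1 of \cite{sc}, with constant $\kappa'$ and $Q=V\setminus\{u,v\}$, thus forces $A_{vu}\ge\sqrt{\kappa'}/(2(L+\Mbar+1))$ for $u\in\mathcal N_v$.

\subsection*{Choice of the Parameter $p$}
Theorem~\ref{thm:main} and the first case of Theorem~\ref{thm:poly} remain true if the learner uses a value $\hat p\in(0,1]$ in place of $p$ throughout, provided $|\hat p-p|\le\epsilon/4$. Indeed, Lemma~\ref{lem:conc} allows this substitution, and the rest of the proof is deterministic.

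\section{Conclusion}
The influence graph of the PIM can be learned from short windows at any constant reset probability below one, however deep the resets are. Three questions remain open. The first is whether approximate knowledge of $p$ can be dispensed with. The second is whether the constant in Theorem~\ref{thm:main} can be made polynomial in $\Lambda$. The third concerns the shortest usable window: three samples suffice statistically, our polynomial-time algorithm uses $m+1$, and we do not know whether two suffice for every $p$.

\appendix

Throughout the Appendix, $O(\cdot)$ hides only absolute constants.

A sequence of matrices $(\Gamma_h)_{h\in\mathbb Z}$ is a \emph{covariance sequence} if there are a real Hilbert space, a unitary operator $U$ on it, and a linear map from $\mathbb R^n$ into it, such that
\[
[x,y]_h:=x^\top\Gamma_hy=\langle U^hx,y\rangle,\qquad \|x\|\le\|x\|_1 .
\]
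We use the same symbol for a vector and its image, so $\|x\|^2=x^\top\Gamma_0x$. In particular $\Gamma_{-h}=\Gamma_h^\top$ and $|\Gamma_h|\le1$. The sequence $\Gh$ is of this kind: map $x$ to $(x^\top\tilde Y(t)/\sqrt T)_t\in\ell^2(\mathbb Z)$ and let $U$ be the shift. The covariances of a stationary PIM are also of this kind, with the time shift acting on $L^2$.

A covariance sequence is \emph{$\epsilon$-consistent} if
\begin{align}
|\Gamma_h-A(p\Gamma_{h-1}+q\Gamma_{h-1-d})|&\le\epsilon\quad\text{for all }h\ge1,\label{eq:yw}\\
|\Gamma_0-A\Gamma_0A^\top-D|&\le\epsilon\quad\text{for some diagonal }D\succeq\sigma^2I.\label{eq:ly}
\end{align}
With $\sA=A^\top$, these imply
\begin{align}
\big|[x,y]_h-p[\sA x,y]_{h-1}-q[\sA x,y]_{h-1-d}\big|&\le\epsilon\|x\|_1\|y\|_1\qquad(h\ge1),\label{eq:ywf}\\
\|\sA x\|^2+\sigma^2\|x\|_2^2&\le\|x\|^2+\epsilon\|x\|_1^2 .\label{eq:con}
\end{align}

The proof of Theorem~\ref{thm:main} has four parts. Lemma~\ref{lem:id} shows that $A$ passes the test. Lemma~\ref{lem:stab}, the main step, shows that nothing far from $A$ passes. Lemma~\ref{lem:lp} analyzes the linear programs. These three lemmas are deterministic, and Lemma~\ref{lem:conc} supplies their hypotheses with high probability.

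\begin{Lemma}\label{lem:id}
If $\Gamma$ is $\epsilon$-consistent, then $|R_\Gamma(A)|\le2\epsilon$.
\end{Lemma}
\begin{proof}
Use \eqref{eq:yw} at $h=1$, its transpose at $h=d$, and \eqref{eq:yw} at $h=2$. Up to entrywise error $\epsilon$ each, they read
\[
\Gamma_1=pA\Gamma_0+qA\Gamma_{-d},\qquad
\Gamma_{-d}=(p\Gamma_{1-d}+q\Gamma_1)A^\top,\qquad
qA\Gamma_{1-d}=\Gamma_2-pA\Gamma_1 .
\]
Substitute the second into the first, and then use the third. This gives $\Gamma_1=pA\Gamma_0+p\Gamma_2A^\top+(q^2-p^2)A\Gamma_1A^\top$ with error at most $(1+q+p)\epsilon$. Finally, $q^2-p^2=\lambda$.
\end{proof}

\begin{Lemma}\label{lem:stab}
Let $0<\eta\le\exp(-\Lambda^{C_1})$, where $C_1$ is a sufficiently large absolute constant. If $\Gamma$ is $\eta$-consistent and an admissible $B$ passes the test at level $2\eta$ for $\Gamma$, then $|B-A|\le w/4$.
\end{Lemma}

The proof feeds the error $B-A$, multiplied by a gain $\tau$, into a linear recursion. The test equation provides a quadratic form that decreases along this recursion. For small gain the recursion is stable, so the form is almost nonnegative. We raise the gain in small steps and show that the form stays almost nonnegative. At large gain this forces the error to be small.

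\begin{proof}
The letter $K$ denotes a quantity $\Lambda^{O(1)}$ whose exponent may change from line to line and does not depend on $C_1$. Put $\sB=B^\top$ and $\sF=\sB-\sA$. As operators on $\ell_1$, both $\sA$ and $\sB$ have norm at most one. The second condition of the test gives
\begin{equation}\label{eq:conB}
\|\sB x\|^2\le\|x\|^2+2\eta\|x\|_1^2 .
\end{equation}
Define a bilinear form on pairs of vectors by
\[
\Omega\big((x,x'),(y,y')\big)=[x,y]_1-p[x',y]_0-p[x,y']_2-\lambda[x',y']_1 .
\]
By Lemma~\ref{lem:id} and the first condition of the test,
\begin{equation}\label{eq:iso}
\big|\Omega\big((x,\sA x),(y,\sA y)\big)\big|,\quad \big|\Omega\big((x,\sB x),(y,\sB y)\big)\big|\ \le\ 2\eta\|x\|_1\|y\|_1 .
\end{equation}
The difference of these two values of $\Omega$ is $p[\sF x,y]_0+p[x,\sF y]_2+\lambda[\sF x,\sB y]_1+\lambda[\sA x,\sF y]_1$. Expanding $[x,\sF y]_2$ by \eqref{eq:ywf} and using $p^2+\lambda=q^2$, we get
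\begin{equation}\label{eq:diff}
p[\sF x,y]_0+\lambda[\sF x,\sB y]_1+q^2[\sA x,\sF y]_1+pq[\sA x,\sF y]_{1-d}=O(\eta\|x\|_1\|y\|_1).
\end{equation}
It suffices to show that $\|\sF e_v\|_2\le w/4$ for every $v$.

\smallskip\emph{Step 0: very small $q$.}
Take $x=e_v$ and $y=\sF e_v$ in \eqref{eq:diff}. Since $\|y\|_1\le2$, this and \eqref{eq:ywf} give
\[
\|y\|^2=[y,\sB y]_1+O(q+\eta)=[\sA y,\sB y]_0+O(q+\eta).
\]
By \eqref{eq:con} and \eqref{eq:conB}, $[\sA y,\sB y]_0\le\|y\|^2-\frac12\sigma^2\|y\|_2^2+O(\eta)$. Hence $\sigma^2\|y\|_2^2=O(q+\eta)$. This proves the lemma when $q$ is at most a small absolute multiple of $\sigma^2w^2$. From now on we may assume $\min(p,q)\ge1/K$.

\smallskip\emph{Step 1: the recursion.}
Let $\nu=\sqrt{\max(\lambda,0)}$. Since $\lambda=1-2p\le(1-p)^2$, we have $\nu\le1-p$. Let $\tau\in[\tau_0,\tau_1]$, where $\tau_0=\nu+p^2/12$ and $\tau_1=10\Lambda$. From any $s=s_0=(x_0,z_0)\in\mathbb R^n\times\mathbb R^n$, generate $s_k=(x_k,z_k)$ by
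\begin{equation}\label{eq:rec}
x_{k+1}=\tau\sF x_k+\nu\sB z_k,\qquad z_{k+1}=\nu\sA x_k .
\end{equation}
The recursion is chosen so that
\begin{equation}\label{eq:graph}
\sB(\tau x_k+\nu z_k)=\tau\sA x_k+x_{k+1}.
\end{equation}
Write $\|s\|_1=\|x_0\|_1+\|z_0\|_1$ and $\|s\|^2=\|x_0\|^2+\|z_0\|^2$. Then $\|s_k\|_1\le K\|s\|_1$ for $k\le4$. In this proof, $\approx$, $\lesssim$ and $\gtrsim$ denote relations that hold up to an \emph{additive} error $K\eta\|s\|_1^2$.

Define
\begin{align*}
Q(x,z)&=\tau\|x\|^2+\tau\|z\|^2+2\nu\langle x,z\rangle,\qquad Q_k=Q(x_k,z_k),\\
I_k&=\tau\nu\big([x_k,z_{k+1}]_1+[z_k,x_{k+1}]_1\big)+\nu^2\big([x_k,x_{k+1}]_1+[z_k,z_{k+1}]_1\big),\\
\Phi_\tau(s_k)&=I_k+\tfrac p2(Q_k-Q_{k+1}).
\end{align*}
Since $s_{k+1}$ is linear in $s_k$, this defines a quadratic form $\Phi_\tau$. Note that $Q(x,z)\ge(\tau-\nu)(\|x\|^2+\|z\|^2)$. We also need
\[
a_k=U^2x_k+x_{k+2},\qquad b_k=U^2z_k+z_{k+2},\qquad
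\delta_{k,h}=\|x_k\|^2+\|x_{k+2}\|^2+2[\sA x_k,x_{k+2}]_h .
\]
For $k\le2$, equation \eqref{eq:ywf} at lag two and \eqref{eq:con} give
\begin{equation}\label{eq:delta}
\|a_k\|^2\approx p\,\delta_{k,1}+q\,\delta_{k,1-d},\qquad
\delta_{k,h}\gtrsim\|U^h\sA x_k+x_{k+2}\|^2\ge0 .
\end{equation}

\smallskip\emph{Step 2: the form decreases.}
We claim that
\begin{equation}\label{eq:diss}
\Phi_\tau(s_0)-\Phi_\tau(s_1)\gtrsim K^{-1}\big(\|a_0\|^2+\|b_0\|^2\big).
\end{equation}

Suppose first that $\lambda\le0$. Then $\nu=0$, $z_1=z_2=0$, $x_1=\tau\sF x_0$ and $x_2=\tau\sF x_1$. Apply \eqref{eq:diff} with $(x,y)=(\tau x_0,x_1)$. By \eqref{eq:conB}, its first two terms satisfy
\[
p\|x_1\|^2+\lambda[x_1,\sB x_1]_1\gtrsim(p+\lambda)\|x_1\|^2=q\|x_1\|^2 .
\]
Dividing by $q$ gives $\|x_1\|^2\lesssim-q[\sA x_0,x_2]_1-p[\sA x_0,x_2]_{1-d}$. By \eqref{eq:delta} and $p\ge q$,
\[
\|x_0\|^2-2\|x_1\|^2+\|x_2\|^2\gtrsim q\,\delta_{0,1}+p\,\delta_{0,1-d}\gtrsim\frac qp\|a_0\|^2 .
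\]
The left side of \eqref{eq:diss} equals $\frac{p\tau}2(\|x_0\|^2-2\|x_1\|^2+\|x_2\|^2+\|z_0\|^2)$, and $\|b_0\|=\|z_0\|$. The claim follows in this case.

Now suppose that $\lambda=\nu^2>0$. Put $\zeta_k=(x_k,\sA x_k)$ and $\omega_k=(\nu z_k,x_{k+1})$. By \eqref{eq:graph}, the pair $\tau\zeta_k+\omega_k$ has the form $(y,\sB y)$. Hence \eqref{eq:iso} gives
\begin{align}
0&\approx\Omega(\tau\zeta_0+\omega_0,\tau\zeta_1+\omega_1)+(\nu^2-\tau^2)\Omega(\zeta_0,\zeta_1)\nonumber\\
&=\tau\Omega(\zeta_0,\omega_1)+\tau\Omega(\omega_0,\zeta_1)+\Omega(\omega_0,\omega_1)+\nu^2\Omega(\zeta_0,\zeta_1).\label{eq:four}
\end{align}
Using $\nu\sA x_k=z_{k+1}$, we compute
\begin{align*}
\Omega(\zeta_0,\omega_1)&=\nu[x_0,z_1]_1-p\|z_1\|^2-p[x_0,x_2]_2-\nu[z_1,x_2]_1,\\
\Omega(\omega_0,\zeta_1)&=\nu[z_0,x_1]_1-p\|x_1\|^2-p[z_0,z_2]_2-\nu[x_1,z_2]_1,\\
\Omega(\omega_0,\omega_1)&=\nu^2[z_0,z_1]_1-p\nu[x_1,z_1]_0-p\nu[z_0,x_2]_2-\nu^2[x_1,x_2]_1,\\
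\nu^2\Omega(\zeta_0,\zeta_1)&=\nu^2[x_0,x_1]_1-p\nu[z_1,x_1]_0-p\nu[x_0,z_2]_2-\nu^2[z_1,z_2]_1 .
\end{align*}
In \eqref{eq:four}, the lag-one terms sum to $I_0-I_1$ and the lag-zero terms sum to $-pQ_1$. The lag-two terms sum to $-\frac p2(Q(a_0,b_0)-Q_0-Q_2)$. Therefore
\[
\Phi_\tau(s_0)-\Phi_\tau(s_1)\approx\tfrac p2\,Q(a_0,b_0).
\]
Since $\tau-\nu\ge p^2/12$, this proves \eqref{eq:diss}.

\smallskip\emph{Step 3: the decrease over three steps controls the state.}
Let
\[
\Delta^2=\sum_{k=0}^2\big(\|a_k\|^2+\|b_k\|^2\big)+\eta\|s\|_1^2 .
\]
We show that $\|s\|\le K\Delta$. By \eqref{eq:delta}, for $k\le2$,
\begin{equation}\label{eq:rig}
\|U\sA x_k+x_{k+2}\|\le K\Delta,\qquad
\|\sA x_k-Ux_k\|=\|U\sA x_k+x_{k+2}-a_k\|\le K\Delta .
\end{equation}
For $k=1,2$, equations \eqref{eq:conB} and \eqref{eq:graph} give
\[
\|\tau\sA x_k+x_{k+1}\|\le\|\tau x_k+\nu z_k\|+K\Delta=\|\tau Ux_k+\nu^2U\sA x_{k-1}\|+K\Delta .
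\]
Applying \eqref{eq:rig} on both sides, we obtain
\[
\|\tau Ux_k+x_{k+1}\|\le\|\tau Ux_k-\nu^2x_{k+1}\|+K\Delta .
\]
Put $S=\|x_2\|+\|x_3\|$. The definitions of $a_0$ and $a_1$ give $\|x_0\|,\|x_1\|\le S+\Delta$. Square the last display and add the cases $k=1,2$:
\[
(1-\nu^4)\big(\|x_2\|^2+\|x_3\|^2\big)+2\tau(1+\nu^2)\big([x_1,x_2]_1+[x_2,x_3]_1\big)\le K\Delta(S+\Delta).
\]
The two cross terms nearly cancel, since $[x_1,x_2]_1+[x_2,x_3]_1=\langle a_1,Ux_2\rangle$ has absolute value at most $\Delta S$. As $1-\nu^4\ge p$, we get $S^2\le K\Delta(S+\Delta)$, and so $S\le K\Delta$. This bounds $\|x_0\|$ and $\|x_1\|$ by $K\Delta$. Finally, $\|z_0\|\le\|b_0\|+\|\sA x_1\|\le K\Delta$.

Summing \eqref{eq:diss} over the states $s_0,s_1,s_2$ now gives
\begin{equation}\label{eq:strict}
\Phi_\tau(s)\ge\Phi_\tau(s_3)+K^{-1}\|s\|^2-K\eta\|s\|_1^2 .
\end{equation}

\smallskip\emph{Step 4: raising the gain.}
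Let $\phi(\tau)$ be the least $\phi\ge\eta$ such that $\Phi_\tau(s)\ge-\phi\|s\|_1^2$ for all $s$.

At $\tau=\tau_0$, put $u_k=x_k+z_k$. Then \eqref{eq:rec} becomes
\[
u_{k+1}=\nu\sB u_k+\tfrac{p^2}{12}\sF x_k,\qquad x_{k+1}=u_{k+1}-\nu\sA x_k .
\]
The quantity $J_k=\|u_k\|_1+\frac p2\|x_k\|_1$ therefore satisfies
\[
J_{k+1}\le\big(1+\tfrac p2\big)\Big((1-p)\|u_k\|_1+\tfrac{p^2}6\|x_k\|_1\Big)+\tfrac p2(1-p)\|x_k\|_1\le\big(1-\tfrac p2\big)J_k .
\]
Thus $s_k\to0$ and $\sum_k\|s_k\|_1^2\le K\|s\|_1^2$. Summing \eqref{eq:diss} along the whole orbit gives $\phi(\tau_0)\le K\eta$.

For any $\tau\in[\tau_0,\tau_1]$, inequality \eqref{eq:strict} and $\|s_3\|_1\le K\|s\|_1$ give
\[
\Phi_\tau(s)\ge K_1^{-1}\|s\|^2-K_1\phi(\tau)\|s\|_1^2 .
\]
For fixed $s$, the value $\Phi_\tau(s)$ is a polynomial in $\tau$ of degree at most three. By \eqref{eq:con}, \eqref{eq:conB} and Cauchy--Schwarz, its coefficients are $O(\|s\|^2+\eta\|s\|_1^2)$. Hence, for $\tau,\tau'\in[\tau_0,\tau_1]$,
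\[
|\Phi_{\tau'}(s)-\Phi_\tau(s)|\le K_2|\tau'-\tau|\big(\|s\|^2+\eta\|s\|_1^2\big).
\]
Here $K_1,K_2\ge1$ are of size $\Lambda^{O(1)}$ and do not depend on $\tau$. It follows that $\phi(\tau')\le(K_1+1)\phi(\tau)$ whenever $|\tau'-\tau|\le1/(K_1K_2)$. We reach $\tau_1$ from $\tau_0$ in at most $\lceil\tau_1K_1K_2\rceil$ such steps. Consequently $\phi(\tau_1)\le\exp(\Lambda^{O(1)})\,\eta\le1$, if $C_1$ is large enough.

\smallskip\emph{Step 5: conclusion.}
Take $\tau=\tau_1$ and $s=(e_v,0)$, and put $y=\sF e_v$. Then $x_1=\tau y$, $\|y\|\le2$ and $\|z_1\|\le1$. So $I_0\le3\tau$, $Q_0\le\tau$ and $Q_1\ge(\tau-\nu)\|x_1\|^2\ge\tau^3\|y\|^2/2$. Therefore
\[
-1\le\Phi_\tau(s)\le\tfrac72\tau-\tfrac p4\tau^3\|y\|^2 .
\]
This gives $\|y\|^2\le16/(p\tau_1^2)\le\sigma^2w^2/25$. By \eqref{eq:con}, $\sigma^2\|y\|_2^2\le\|y\|^2+4\eta\le\sigma^2w^2/16$.
\end{proof}

\begin{Lemma}\label{lem:lp}
Suppose that $\Gamma$ is $\epsilon$-consistent and that $|\Gh_h-\Gamma_h|\le\epsilon$ for $|h|\le m$. For $j=\min(d,m)$, program $\mathrm P_j(v)$ is feasible, and every possible output $x$ satisfies
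\[
\|x-\sA e_v\|_2^2=O\Big(\frac{\epsilon}{p\,g^3\sigma^2}\Big).
\]
\end{Lemma}
\begin{proof}
\emph{The case $d<m$.} Adding \eqref{eq:yw} at $h=1$ and $h=d+1$ shows that $\sA e_v$ satisfies \eqref{eq:Pj} with tolerance $6\epsilon\le\rho$. For any solution $x$, the error $y=x-\sA e_v$ has $\|y\|_1\le2$. Subtracting the two constraints and pairing with $y$ gives $\|y\|^2+[y,y]_d=O(\rho)$. By \eqref{eq:ywf} and \eqref{eq:con},
\[
|[y,y]_d|\le\|\sA y\|\,\|y\|+4\epsilon\le\|y\|^2-\tfrac12\sigma^2\|y\|_2^2+6\epsilon .
\]
Hence $\sigma^2\|y\|_2^2=O(\rho)$.

\smallskip\emph{Feasibility for $d\ge m$.} We first show that $A\Gamma_{-d}$ is close to $A\Gamma_d$. Put
\[
H_h=\Gamma_h-(p\Gamma_{h+1}+q\Gamma_{h+1+d})A^\top .
\]
Always $|H_h|\le2$. The transpose of \eqref{eq:yw} gives $|H_h|\le\epsilon$ for $h<0$. Applying \eqref{eq:yw} to each term gives $|H_h-A(pH_{h-1}+qH_{h-1-d})|\le2\epsilon$ for $h\ge1$. Induction on $h$ yields
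\[
|H_h|\le2\ab^{\,i}+2\epsilon/g\qquad\text{if }h\equiv i\pmod{d+1},\quad 0\le i\le d .
\]
Indeed, this is immediate if $h<0$ or $i=0$. Otherwise $|H_h|\le\ab(2\ab^{\,i-1}+2\epsilon/g)+2\epsilon$, which is the stated bound.

For $1\le k\le d$, apply \eqref{eq:yw} at $h=kd+1$ and $h=(k+1)d+1$ to obtain
\[
\big|\Gamma_{kd}-H_{kd}-A\big(pq\,\Gamma_{(k-1)d}+(p^2+q^2)\Gamma_{kd}+pq\,\Gamma_{(k+1)d}\big)A^\top\big|\le\epsilon .
\]
Let $\theta_k=|\Gamma_{kd}-\Gamma_{kd}^\top|$. Since $kd\equiv d+1-k\pmod{d+1}$,
\[
\theta_k\le\ab^2\max(\theta_{k-1},\theta_k,\theta_{k+1})+4\ab^{\,d+1-k}+6\epsilon/g .
\]
Also $\theta_0=0$ and $\theta_{d+1}\le2$. So $\Theta=\max_{0\le k\le d+1}\ab^k\theta_k$ satisfies $\Theta\le\ab\Theta+4\ab^{\,d+1}+6\epsilon/g$. As $\ab^d\le\ab^m\le\epsilon$, we conclude that
\[
|A(\Gamma_d-\Gamma_{-d})|\le\ab\theta_1\le\Theta\le10\epsilon/g^2 .
\]

Next, use \eqref{eq:yw} successively at $h=d,d-1,\dots,d-m+1$. This gives
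\[
\Big|\Gamma_d-q\sum_{h=1}^mp^{h-1}A^h\Gamma_{-h}\Big|\le\ab^m+\epsilon/g .
\]
Combining the last two displays with \eqref{eq:yw} at $h=1$, we find
\[
\Big|\Gamma_1-pA\Gamma_0-q^2\sum_{h=1}^mp^{h-1}A^{h+1}\Gamma_{-h}\Big|\le13\epsilon/g^2 .
\]
Multiply on the left by $e_v^\top A^{k-1}$. Dropping the terms with $k+h>m$ costs at most $\epsilon$, and replacing $\Gamma$ by $\Gh$ costs at most $2\epsilon$. Thus $x_k=\sA^ke_v$ satisfies \eqref{eq:Pm}.

\smallskip\emph{Accuracy for $d\ge m$.} Given any solution, put $y_k=x_k-\sA^ke_v$ for $0\le k\le m$, and $y_k=0$ for $k>m$. Then $y_0=0$ and $\|y_k\|_1\le2\ab^k$. Define
\[
S_k=U^{-k}y_k,\qquad W_k=q\sum_{h\ge1}p^{h-1}S_{k+h},\qquad \varrho_k=\langle S_{k-1}-pS_k-qW_k,\,S_k\rangle .
\]
Written out,
\[
\varrho_k=\Big(y_{k-1}^\top\Gamma_1-p\,y_k^\top\Gamma_0-q^2\sum_{h\ge1}p^{h-1}y_{k+h}^\top\Gamma_{-h}\Big)y_k .
\]
For $1\le k\le m$, the row vector in parentheses has entries at most $2\rho+4\epsilon\le3\rho$ in absolute value, by \eqref{eq:Pm}. So $|\varrho_k|\le6\rho\ab^k$ for all $k\ge1$.

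Let $\chi=p^2+q^2$ and $\Psi_k=\|S_k\|^2-\|W_k\|^2+\frac{2q}p\langle S_k,W_k\rangle$. Substitute $W_{k-1}=qS_k+pW_k$ and $S_{k-1}=u+pS_k$, where $u:=S_{k-1}-pS_k$. Expanding gives
\[
\Psi_{k-1}=\|u\|^2+2q\langle u,W_k\rangle+\tfrac{2\chi}p\langle u,S_k\rangle+\chi\|S_k\|^2-p^2\|W_k\|^2 ,
\]
or equivalently
\[
\Psi_{k-1}=\chi\Psi_k+\|S_{k-1}-pS_k+qW_k\|^2+\tfrac{2\chi}p\varrho_k .
\]
Multiply by $\chi^{k-1}\le1$ and sum over $1\le k\le m+1$. We have $\Psi_0=-\|W_0\|^2$ and $\Psi_{m+1}=0$. Keeping only the square with $k=1$, we obtain
\[
\|qS_1+pW_1\|^2+\|qW_1-pS_1\|^2\le\frac{2\chi}p\sum_k|\varrho_k|\le\frac{12\chi\rho}{pg}.
\]
The left side equals $\chi(\|S_1\|^2+\|W_1\|^2)$. Hence $\|y_1\|^2\le12\rho/(pg)$, and \eqref{eq:con} completes the proof.
\end{proof}

The remaining lemma uses standard martingale and coupling arguments.

\begin{Lemma}\label{lem:conc}
If the sample is sufficient for accuracy $\epsilon$, then with probability at least $1-\gamma$ there is an $\epsilon$-consistent sequence $\Gamma$ with $|\Gh_h-\Gamma_h|\le\epsilon$ for $|h|\le m$. This remains true if $(p,q)$ in \eqref{eq:yw} is replaced by $(\hat p,1-\hat p)$, where $|\hat p-p|\le\epsilon/4$.
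\end{Lemma}
\begin{proof}
We prove $\epsilon/2$-consistency. The last sentence then follows from $|\Gamma_h|\le1$.

Let $f_v(y)=(1-\alpha_v)c_v+(Ay)_v$. Condition on the past and on the coin, and let $y$ be the state that the coin selects. The coordinates of $Y(t+1)$ are then independent, with means $f_v(y)$. Their variances are
\[
\operatorname{Var}(X_v)+\E\frac{X_v(1-X_v)}{M_v}\ \ge\ \frac{f_v(y)(1-f_v(y))}{\Mbar+1}\ \ge\ \sigma^2 .
\]
The last step uses concavity of $x(1-x)$, since $f_v(y)$ is a convex combination of points of $[0,1]$ with weight $1-\alpha_v$ on $c_v$.

The map $f$ is a contraction of $[0,1]^n$ in the maximum norm. Let $y^*$ be its fixed point, let $Y^\circ=Y-y^*$, and let $\mathcal F_t$ be the history of $Y$ up to time $t$. Whenever $C(t)\sim\mathrm{Ber}(p)$,
\begin{align}
\E[Y^\circ(t+1)\mid\mathcal F_t]&=A\big(pY^\circ(t)+qY^\circ(t-d)\big),\label{eq:m1}\\
\E[Y^\circ(t+1)Y^\circ(t+1)^\top\mid\mathcal F_t]&=A\big(pY^\circ(t)Y^\circ(t)^\top+qY^\circ(t-d)Y^\circ(t-d)^\top\big)A^\top+D(t),\label{eq:m2}
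\end{align}
where $D(t)$ is diagonal and $\sigma^2I\preceq D(t)\preceq I$.

\smallskip\emph{Case (A).} We take $\Gamma=\Gh$, so no convergence to a population covariance is needed. Redefine $Y^\circ(t)=0$ outside $[0,T-1]$, and put
\[
\Gamma_h^\circ=\frac1T\sum_tY^\circ(t+h)Y^\circ(t)^\top,\qquad
\xi(t+1)=Y^\circ(t+1)-A\big(pY^\circ(t)+qY^\circ(t-d)\big).
\]
Summing over $t\in\mathbb Z$ gives the exact identities
\[
\Gamma_h^\circ-A(p\Gamma_{h-1}^\circ+q\Gamma_{h-1-d}^\circ)=\frac1T\sum_t\xi(t+1)Y^\circ(t+1-h)^\top,\qquad
(I-A)(\bar Y-y^*)=\frac1T\sum_t\xi(t+1).
\]
Let $h\ge1$. For $d\le t\le T-2$, the summands are bounded martingale differences by \eqref{eq:m1}. In the first sum these terms vanish if $h\ge T$. Each sum has only $O(d)$ other nonzero terms, and they are bounded.

Apply Azuma's inequality to these martingales and to those arising from \eqref{eq:m2}, with a union bound over $O(n^2T)$ scalar sums. With probability at least $1-\gamma$, both right sides above are entrywise $O(\delta)$ for all $h\ge1$, where
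\[
\delta=\frac dT+\sqrt{\frac{\log(nT/\gamma)}T}.
\]
On the same event, summing \eqref{eq:m2} over $d\le t\le T-2$ gives $|\Gamma_0^\circ-A\Gamma_0^\circ A^\top-D|=O(\delta)$, where $D$ is the average of the $D(t)$. Here each of the three sums of outer products differs from $T\Gamma_0^\circ$ by $O(d)$ terms.

The second identity gives $\|\bar Y-y^*\|_\infty=O(\delta/g)$, so $|\Gh_h-\Gamma_h^\circ|=O(\delta/g)$ for all $h$. Thus $\Gh$ is $O(\delta/g)$-consistent. Under (A), this error is at most $\epsilon/2$ if $C_0$ is large.

\smallskip\emph{Case (B).} We take $\Gamma$ to be the true covariance sequence. By \eqref{eq:m1} and \eqref{eq:m2}, the mean is $y^*$ and $\Gamma$ is $0$-consistent. It remains to bound $\Gh_h-\Gamma_h$ uniformly in $d$.

The emissions at two opinions $x,x'$ can be coupled so that $\E|Y_v-Y_v'|\le(1+L)|x-x'|$. To do so, couple the counts so that they differ with probability at most $L|x-x'|$, and generate the bits from common uniform variables. Run two copies of the process with this coupling and with common coins and fluctuations. Then $\psi(t)=\max_v\E|Y_v(t)-Y_v'(t)|$ satisfies
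\begin{equation}\label{eq:psi}
\psi(t+1)\le r\big(p\,\psi(t)+q\,\psi(t-d)\big).
\end{equation}
Suppose the copies start at time $k$ from histories that differ only in $Y(k)$. Then $\psi(k+i)\le\iota_i$, where $\iota_i=0$ for $i<0$, $\iota_0=1$ and $\iota_{i+1}=r(p\iota_i+q\iota_{i-d})$ for $i\ge0$. Summing this recursion gives $\sum_i\iota_i=1/(1-r)$, whatever the value of $d$.

Let $F=\sum_{t=0}^{T-1}Y_u^\circ(t+h)Y_v^\circ(t)$, where $Y^\circ=Y-y^*$ at all times. The martingale $\E[F\mid\mathcal F_k]$, $k\in\mathbb Z$, tends to $\E F$ as $k\to-\infty$, by \eqref{eq:psi}. Its $k$th increment is bounded by $\ell_k=\sum_{t=0}^{T-1}(\iota_{t+h-k}+\iota_{t-k})$. Since $\ell_k\le2/(1-r)$ and $\sum_k\ell_k=2T/(1-r)$, Azuma's inequality gives
\[
\mathbf P\big(|F-\E F|>T\delta\big)\le2\exp\big(-T\delta^2(1-r)^2/8\big)\qquad(\delta>0).
\]
The same bound holds for $F=\sum_{t=0}^{T-1}Y_v^\circ(t)$. After a union bound, with probability at least $1-\gamma$,
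\[
\max_{|h|\le m}|\Gh_h-\Gamma_h|=O\Big(\frac mT+\frac1{1-r}\sqrt{\frac{\log(nm/\gamma)}T}\Big).
\]
The term $m/T$ accounts for the end of the record. Since $1-r\le g$, condition (B) makes this at most $\epsilon$ if $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conc}. For an admissible matrix, exchanging $\Gamma$ and $\Gh$ changes both quantities in \eqref{eq:test} by at most $4\epsilon$. By Lemma~\ref{lem:id} and \eqref{eq:ly}, the matrix $A$ passes for $\Gh$ at level $6\epsilon\le\eta$. Any $B$ that passes for $\Gh$ at level $\eta$ passes for $\Gamma$ at level $2\eta$. Lemma~\ref{lem:stab} then gives $|B-A|\le w/4$, which proves the first claim.

Consider the round $j=\min(d,m)$ of the algorithm. By Lemma~\ref{lem:lp}, all its programs are feasible, and each row has Euclidean error at most $\Lambda^{O(1)}\eta^2\le w/4$. Thresholding therefore keeps exactly the true off-diagonal entries. The remaining error in each row is supported on at most $1+1/w$ coordinates, so its $\ell_1$ norm is at most $\Lambda^{O(1)}\eta^2$.

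Changing each row of an admissible matrix by at most $\theta$ in $\ell_1$, within the admissible set, changes the quantities in \eqref{eq:test} by $O(\theta)$. This candidate thus passes at level $6\epsilon+\Lambda^{O(1)}\eta^2\le\eta$, and the algorithm returns in this round or earlier. The matrix it accepts is within $w/4$ of $A$, and its nonzero off-diagonal entries are at least $w/2$. Its off-diagonal support is therefore correct.

Computing the covariances takes $O(mn^2T)$ operations. The algorithm then solves at most $mn$ linear programs, each with $O(mn)$ variables and constraints, and evaluates at most $m$ tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
In the first case, Lemmas~\ref{lem:conc} and~\ref{lem:lp} bound the Euclidean error of every row by $w/4$ when $c$ is small.

In the second case, \eqref{eq:m1} and \eqref{eq:m2} hold for every $t\ge0$ with $(p,q,d)$ replaced by $(1,0,0)$, up to an entrywise error of at most $2\epsilon$. Repeat Case (A) of Lemma~\ref{lem:conc} with these values. There are now only $O(1)$ boundary terms. With probability at least $1-\gamma$,
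\[
|\Gh_1-A\Gh_0|\le3\epsilon,\qquad|\Gh_0-A\Gh_0A^\top-D|\le3\epsilon
\]
for a diagonal $D\succeq\sigma^2I$. So the true row is feasible. The error $y$ of any feasible point has $\|y\|_1\le2$ and $y^\top\Gh_0y\le12\epsilon$. Hence $\sigma^2\|y\|_2^2\le24\epsilon<\sigma^2w^2/16$.
\end{proof}

\begin{Example}[A spurious edge at every reset depth]\label{ex}
Take four nodes with edges $1\to2$, $1\to3$ and $3\to4$, each of weight $a\in(0,1)$, and no other influence. Let $\Mbar=0$ and $c_v=1/2$, and consider the stationary process. Recode the bits as $\pm1$. Then $\Gamma_0$ is the identity, except that $\Gamma_0(2,3)=\Gamma_0(3,2)=a^2$. For $i\in\{2,3\}$, the Yule--Walker equations give in turn
\[
\Gamma_1(i,1)=pa,\qquad \Gamma_d(i,3)=pqa^2,\qquad \Gamma_1(4,i)=pa\,\Gamma_0(3,i)+pq^2a^3 .
\]
The regression of $Y_4(t+1)$ on $Y(t)$ therefore gives the non-neighbor $2$ the coefficient
\[
(\Gamma_1\Gamma_0^{-1})_{42}=\frac{pq^2a^3}{1+a^2}.
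\]
This is positive for every $p\in(0,1)$ and does not depend on $d$.
\end{Example}

\end{document}
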